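# Error Bounds of Optimal Order for Distributed Load Coordination with a Constant Step Size over Switching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Distributed Gradient Projection algorithm with constant step size (DGP-C) lets flexible loads correct a power imbalance using noisy local estimates. For a fixed communication graph and interior solutions, the fraction of time it spends near the optimal set is known to tend to one as the step size γ vanishes. We prove a bound that holds at every iteration, for every error sequence, and for every γ below an explicit threshold. We assume smooth convex disutilities, bounded demand ranges, an optimal allocation with equal marginal disutilities, and balanced graphs that are jointly connected over bounded windows. For martingale errors of bounded conditional variance, the imbalance and the errors in marginal disutility after T steps have root mean square O(1/(1+γT) + √γ). The long-run fraction of time spent outside a fixed neighborhood of the optimal set is O(γ^(q−1)) under a conditional moment bound of order q > 1, and is exponentially small in 1/γ for sub-Gaussian errors. These orders are optimal in the worst case. No lower bound on curvature is needed, but the constants grow rapidly with the number of agents.

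## NOMENCLATURE

DGP: Distributed Gradient Projection

DGP-C: DGP with constant step size

## I. INTRODUCTION

After a contingency, flexible loads can help restore the balance between generation and demand. Each load can estimate the imbalance from the local frequency, and communication lets the loads share the correction at least total disutility. Zhao, Topcu, and Low [1] gave a dual algorithm for strictly convex disutilities. Brooks and Barooah [2] developed the DGP algorithm, which also admits disutilities with flat parts, and proved almost sure convergence for decaying step sizes. They named the fixed communication graph as a limitation of their analysis.

A controller that must stay responsive needs a constant step size. Brooks, Trevizan, Barooah, and Bretas [3, Theorem 1] showed that the fraction of time DGP-C spends near the optimal set tends to one in probability as the step size vanishes and the horizon grows. That theorem assumes a fixed graph and interior solutions. It gives no rate, no admissible step size, and no guarantee at a specified time. The quantitative result of [3] is restricted to quadratic disutilities without load limits.

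Other available results do not fill this gap. Noisy resource allocation over changing networks is treated in [4], [5] for different algorithms with decaying steps. Constant-step analyses such as [6], [7] assume a contraction or a minimum with a prescribed growth exponent. The closest general bounds without such hypotheses concern the stochastic iteration of a single nonexpansive map, in the Euclidean norm [8] or in an arbitrary norm [9]. The pathwise estimate in [9] has a transient of order $(\gamma T)^{-1/2}$ and a noise term that grows with $T$. DGP-C lies outside that framework, since it projects after adding the noise and its update map changes with the graph.

In this paper we bound the current error of DGP-C by a transient of order $1/(1+\gamma T)$ plus the largest backward running average of the noise, measured in blocks. The noise does not accumulate with the horizon, even logarithmically. The graph may switch at every step, and an optimal allocation may touch the load limits as long as its marginal disutilities are equal.

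We then determine the worst-case rate in the theorem of [3] under moment and sub-Gaussian conditions on the errors. We also show that touching a load limit can change the order of the long-run disutility.

Three ingredients come from earlier work. Maps that preserve order and total mass are nonexpansive in $\ell_1$ [10], a principle used for flow networks in [11]. An $\ell_1$ distance to sets of optimal marginal disutility appears in [2]. Waiting for the first edge across a cut is a standard device for switching graphs [12]. The main new step is a counting argument over last visits to nested boxes, which turns an average decrease into a bound on the current iterate.

Section II describes the algorithm, Section III proves the bounds, Section IV examines their tightness, and Section V concludes.

## II. ALGORITHM DESCRIPTION

### A. Problem Formulation

Each of $n\ge2$ agents chooses a demand change $x_i$ in a compact interval $\Omega_i$ and incurs disutility $f_i(x_i)$. Let $\Omega=\prod_i\Omega_i$. For a disturbance $g$, the imbalance is $u=g-\mathbf 1^\top x$, and the problem is

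$$\min_{x\in\Omega}\ \sum_i f_i(x_i)\quad\text{subject to}\quad \mathbf 1^\top x=g. \tag{1}$$

Its solution set is $X^*$. Norms and distances are those of $\ell_1$, and $w^+,w^-\ge0$ are the positive and negative parts of a vector $w$.

### B. The DGP-C Algorithm

At time $k$, agent $i$ receives marginal disutilities from a set $N_i[k]$ of neighbors. These sets define a directed graph with Laplacian $(L[k]v)_i=\sum_{j\in N_i[k]}(v_i-v_j)$. Agent $i$ also estimates $u[k]$ with error $\epsilon_i[k]$. Starting from $x[0]\in\Omega$, the update is

$$x[k+1]=P_\Omega\Big[x[k]+\gamma\big(-cL[k]\nabla f(x[k])+u[k]\mathbf 1+\epsilon[k]\big)\Big], \tag{2}$$

where $f(x)=\sum_i f_i(x_i)$, $c>0$ is a gain, and $P_\Omega$ clips each coordinate to its interval. For a fixed undirected graph this is the algorithm of [3]. As in that analysis, the grid dynamics enter only through $\epsilon$.

## III. PERFORMANCE ANALYSIS

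### A. A Bound for Every Error Sequence

**Assumption 1.**

1) Each $f_i$ is convex and differentiable on $\Omega_i$, with an $\ell$-Lipschitz derivative, $\ell>0$.
2) In every graph, each node has equal in-degree and out-degree, at most $\Delta$, where $1\le\Delta\le n-1$.
3) The union of any $B$ consecutive graphs is connected.
4) There are $x^*\in\Omega$ and $\lambda^*$ such that $\mathbf 1^\top x^*=g$ and $f_i'(x_i^*)=\lambda^*$ for all $i$.

The hypotheses of [3] imply these conditions with $B=1$, since an interior solution satisfies item 4. Some condition of this kind is needed: [2] gives an example with a binding limit in which DGP approaches a nonoptimal point.

Define the price errors and the residual by

$$p_i(s)=c\,\big(f_i'(s)-\lambda^*\big),\qquad R(x)=\max\Big\{|g-\mathbf 1^\top x|,\ \max_i|p_i(x_i)|\Big\}.$$

By item 4, a feasible point is optimal exactly when each coordinate minimizes $f_i(s)-\lambda^*s$ on $\Omega_i$. The derivative of this convex function vanishes at $x_i^*$, so its minimizers are the zeros of $p_i$. Hence $X^*=\{x\in\Omega:R(x)=0\}$.

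To measure the errors before time $T$, put $K=B\lceil1/\gamma\rceil$. For $j\ge1$, block $j$ consists of the integers $k\ge0$ with $T-jK\le k<T-(j-1)K$. Set

$$Y_j=\gamma\sum_i\max_{\mathcal I}\Big|\sum_{k\in\mathcal I}\epsilon_i[k]\Big|,\qquad M_T=\sup_{h\ge1}\frac1h\sum_{j=1}^hY_j, \tag{3}$$

where $\mathcal I$ ranges over the intervals in block $j$, including the empty one. Finally, let $\Lambda=\max\{n,c\ell\Delta\}$.

**Theorem 1.** *Let Assumption 1 hold and let $0<\gamma\le1/(2\Lambda)$. There is a constant $C$, depending only on $n$, $c\ell$, and $B$, such that for every error sequence and every $T\ge0$,*

$$R(x[T])\le C\left(\frac{D}{1+\gamma T}+M_T\right),\qquad D=\operatorname{dist}(x[0],X^*). \tag{4}$$

*Proof.* Take $x^*\in X^*$ nearest to $x[0]$. Extend each $p_i$ continuously to $\mathbb R$ with slope $c\ell$ outside $\Omega_i$. For $\theta\in\mathbb R$, choose $a^\theta\in\mathbb R^n$ with $p_i(a_i^\theta)=\theta$ for all $i$, taking $a^0=x^*$. Every coordinate of $a^\theta$ increases with $\theta$.

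**Step 1: Conservation and cancellation.** If a matrix $H$ has nonnegative entries and unit column sums, then writing $Hw=Hw^+-Hw^-$ gives

$$\|(Hw)^\pm\|=\|w^\pm\|-\sum_j\min\{(Hw^+)_j,(Hw^-)_j\}. \tag{5}$$

Call the last sum the *cancellation*. If $H_{jj}\ge1/2$ and $w_iw_j<0$, it is at least $\min\{H_{ji}|w_i|,|w_j|/2\}$.

Let $A_k(y)=y-\gamma L[k]p(y)$. Then $A_k(y)-A_k(y')=H(y-y')$, where $H=I-\gamma L[k]\operatorname{diag}(\mu_i)$ and the $\mu_i\in[0,c\ell]$ are secant slopes of the $p_i$. This matrix is nonnegative, has unit column sums, and has diagonal entries at least $1/2$.

Treat $u$ as an additional coordinate and write $z=(x,u)$. Let $\Psi_k$ be the first of the following maps followed by the second:

$$(x,u)\mapsto\big(A_k(x)+\gamma u\mathbf 1,\ (1-n\gamma)u\big),\qquad (y,v)\mapsto\big(P_\Omega y,\ v+\mathbf 1^\top(y-P_\Omega y)\big).$$

Call $z$ a *state* if $x\in\Omega$ and $u=g-\mathbf 1^\top x$. On states, $\Psi_k$ is the update (2) without errors.

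The secant matrix of the first map is $H$ enlarged by the column $(\gamma,\dots,\gamma,1-n\gamma)^\top$, with zeros elsewhere in the new row. The secant matrix of the second is also nonnegative with unit column sums, because clipping has slopes in $[0,1]$. By (5), $\Psi_k$ increases neither $\|(z-z')^+\|$ nor $\|(z-z')^-\|$. It preserves the coordinate sum and fixes $z^*=(x^*,0)$.

**Step 2: Two decrease inequalities.** For $\theta>0$, define

$$U_\theta=\|(x-a^\theta)^+\|+\|(x-a^{-\theta})^-\|,\qquad V_\theta=U_\theta+|u|.$$

For $x\in\Omega$, $V_\theta$ is the distance from $z$ to the box $Z_\theta=([a^{-\theta},a^\theta]\cap\Omega)\times\{0\}$. From a point of this box, each agent moves by at most $2n\gamma\theta$. Therefore

$$\|\Psi_k(y)-y\|\le4n^2\gamma\theta\qquad(y\in Z_\theta). \tag{6}$$

The first inequality is that every state satisfies

$$V_\theta(\Psi_kz)\le V_\theta(z)-\gamma|u|+4n^2\gamma\theta. \tag{7}$$

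To prove it, let $\bar z$ and $\underline z$ be the top and bottom corners of $Z_\theta$, so that $V_\theta(z)=\|(z-\bar z)^+\|+\|(z-\underline z)^-\|$. If $u>0$, then $\sum_i(x_i-x_i^*)=-u$, so some agent has $x_j-\bar z_j\le-u/n$. The cancellation for $z-\bar z$ is then at least $\min\{\gamma u,u/(2n)\}=\gamma u$. If $u<0$, use $\underline z$ in the same way. The displacement of each corner has zero sum, so by (6) its positive and negative parts each have norm at most $2n^2\gamma\theta$. This proves (7).

Next put $\rho=\theta/(4n+4)$, and let $W_\theta$ be the average of $U_\vartheta$ over the $n+1$ levels $\vartheta=\theta/2+2l\rho$, $0\le l\le n$. Then $U_\theta\le W_\theta\le U_{\theta/2}$. Let $\eta=1/(9n^2)$. The second inequality is that, for states $z^{h+1}=\Psi_{k+h}z^h$, $0\le h<B$,

$$W_\theta(z^B)\le W_\theta(z^0)-\eta\gamma\theta\,\mathbb I\{V_\theta(z^0)>\theta\}+2\Lambda\gamma\sum_{h<B}|u^h|. \tag{8}$$

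Compare with the sequence $y^0=x^0$, $y^{h+1}=P_\Omega A_{k+h}(y^h)$. Nonexpansiveness gives $\|x^B-y^B\|\le n\gamma\sum_{h<B}|u^h|$. Every $U_\vartheta$ is nonincreasing along $y^h$, because $A_k$ fixes $a^{\pm\vartheta}$ and clipping moves each coordinate toward $x_i^*$. Since $W_\theta$ is 1-Lipschitz, (8) follows if the indicator is zero or if $|u^0|\ge\theta/\Lambda$.

In the remaining case $U_\theta(x^0)>0$. By symmetry, suppose that $x_i^0>a_i^\theta$ for some $i$. Then $p_i(x_i^0)\ge\theta$ and $x_i^0-x_i^*\ge\theta/\Lambda>|u^0|$. Some other agent therefore has $x_j^0<x_j^*$, and so $p_j(x_j^0)\le0$.

One of the $n+1$ levels $\vartheta$ is at distance at least $\rho$ from all $n$ price errors. It divides the agents into two nonempty groups, with price errors at least $\vartheta+\rho$ and at most $\vartheta-\rho$.

Along $y^h$, one step changes $p_j$ to $p_j+t\sum_{l\in N_j}(p_l-p_j)$ for some $t\in[0,\gamma c\ell]$. This is a convex combination, so both group bounds persist until an edge first joins the groups. Such an edge occurs at some $h<B$. At that step, the cancellation for $y^h-a^\vartheta$ is at least $\min\{\gamma\rho,\rho/(2c\ell)\}=\gamma\rho$. Thus $W_\theta$ falls along $y^h$ by at least $\gamma\rho/(n+1)\ge\eta\gamma\theta$, which proves (8).

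**Step 3: Replacing the errors by jumps.** Consider two scalar sequences with the same initial value, updated by adding increments $\alpha_k$ and $\alpha_k'$ and clipping to the same interval. Their difference at time $h$ has absolute value at most

$$\max_{j\le h}\Big|\sum_{j\le k<h}(\alpha_k-\alpha_k')\Big|.$$

Indeed, suppose the difference is positive, and let $j$ be the last time it was nonpositive. At each later step, clipping can only reduce it. The negative case is symmetric.

Apply this to each coordinate of (2) and of the error-free run started from the same point at the beginning of block $j$. The drift $(g-\mathbf 1^\top x)\mathbf 1-L[k]p(x)$ is $3\Lambda$-Lipschitz, and $\gamma K\le5B/4$. By the discrete Gronwall inequality, the two runs differ by at most $e^{4\Lambda B}Y_j$ at the end of the block.

Define states $z[k]$, $0\le k\le T$, by following the error-free dynamics within each block and resetting to $(x[k],u[k])$ at block boundaries, including $0$ and $T$. Write $\hat u[k]$ for the last coordinate of $z[k]$, and set

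$$\tau(s)=1+\frac{\gamma(T-s)}B,\qquad I(s)=\gamma\sum_{k=s}^{T-1}|\hat u[k]|,\qquad J(s)=\sum_{k=s}^{T-1}\|z[k+1]-\Psi_kz[k]\|.$$

Only blocks $j\le\tau(s)$ contribute to $J(s)$. Hence $J(s)\le2e^{4\Lambda B}M_T\,\tau(s)$.

Fix any $\theta_0>2e^{4\Lambda B}M_T+2D/\tau(0)$. Since $\tau(0)\ge(1+\gamma T)/B$, it suffices to bound $R(x[T])$ by a constant times $\theta_0$. Put

$$S=5n^2B,\qquad Q=12\Lambda S/\eta,\qquad\theta_b=Q^b\theta_0.$$

Summing (7) gives, for $\theta\ge\theta_0$,

$$V_\theta(z[T])+I(s)\le V_\theta(z[s])+S\theta\tau(s). \tag{9}$$

Let $\mathcal T=\{k\in[0,T]:k\equiv T\bmod B\}$. All jumps land at times in $\mathcal T$. Take $s\le s'$ in $\mathcal T$, and suppose that $V_\theta(z[k])>\theta$ at all times of $\mathcal T$ strictly between them. Summing (8) gives

$$\eta\theta\big(\tau(s)-\tau(s')-\gamma\big)\le W_\theta(z[s])-W_\theta(z[s'])+2\Lambda\big(I(s)-I(s')\big)+J(s)-J(s'). \tag{10}$$

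Without the condition on $V_\theta$, the right side is still nonnegative.

**Step 4: Last visits.** For $b\ge1$, let $G_b=W_{\theta_b}+2\Lambda V_{\theta_{b-1}}$. This is a sum of $n+1$ functions of one coordinate each. Every term is nonnegative, convex, and $3\Lambda$-Lipschitz, and vanishes on the corresponding interval of $Z_{\theta_{b-1}}$.

Suppose that $s\in\mathcal T$, $\tau(s)\ge4$, and $V_{\theta_b}(z[k])>\theta_b$ at all later times in $\mathcal T$. Combining (10) at level $\theta_b$ with (9) at level $\theta_{b-1}$ yields

$$G_b(z[s])-G_b(z[T])\ge\Big(\frac{\eta\theta_b}2-3\Lambda S\theta_{b-1}\Big)\tau(s)=\frac\eta4\theta_b\tau(s). \tag{11}$$

Let $s_b$ be the last time in $\mathcal T$ with $V_{\theta_b}(z[s_b])\le\theta_b$. To see that $s_1$ exists, take $s=\min\mathcal T$. Then

$$\|z[s]-z^*\|\le2D+J(0)\le\theta_0\tau(0)\le2\theta_0\tau(s).$$

If $\tau(s)<4$, then $s$ qualifies. If $\tau(s)\ge4$ and no time qualified, (11) would give $\eta\theta_1/4\le6\Lambda\theta_0$, contrary to the choice of $Q$. Thus all $s_b$ exist, and $s_1\le s_2\le\cdots$.

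Write $\tau_b=\tau(s_b)$ and $m_b=\theta_b\tau_b$. Let $y\in Z_{\theta_b}$ be nearest to $z[s_b]$. By (6) and nonexpansiveness, each step increases $\|z[k]-y\|$ by at most $4n^2\gamma\theta_b$ plus the jump. Therefore

$$\|z[T]-z[s_b]\|\le2\theta_b+4n^2Bm_b+\theta_0\tau_b\le Sm_b. \tag{12}$$

**Step 5: Counting the last visits.** Let $b_*$ be the least integer exceeding $(2n+2)(1+SQ^2)$. We claim that $\tau_{b_*}\le Q$. Suppose instead that $\tau_b>Q$ for every $b\le b_*$.

Fix $b<b_*$. For $b<j\le b_*$, apply (10) at level $\theta_j$ on $[s_j,s_{j+1}]$, with the last interval ending at $T$ instead. Add these inequalities, together with the nonnegative right side of (10) at level $\theta_{b+1}$ on $[s_b,s_{b+1}]$.

The left sides total at least $\eta(1-3/Q)\sum_{b<j\le b_*}m_j$. The $W$ terms telescope, because $W_{\theta_{j+1}}\le U_{\theta_j}\le W_{\theta_j}$. By (9), the right sides total at most $\theta_b+2\Lambda I(s_b)+J(s_b)\le3\Lambda Sm_b$. Hence

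$$\sum_{b<j\le b_*}m_j\le Qm_b. \tag{13}$$

By (11), for each $b\le b_*$ some term of $G_b$ falls by at least $\eta m_b/(4n+4)$ between times $s_b$ and $T$. At time $s_b$, its coordinate lies strictly above or strictly below the corresponding interval of $Z_{\theta_{b-1}}$. By time $T$, that coordinate has moved down or up, respectively, by at least

$$\frac{\eta m_b}{12\Lambda(n+1)}\ge\frac{2m_b}Q.$$

Label $b$ by this coordinate and side. There are $2n+2$ labels.

Suppose that $b<b'$ share a label, say coordinate $i$ and the upper side. Let $\zeta$ be the upper endpoint of the $i$th interval of $Z_{\theta_b}$. Then

$$z_i[T]\le\zeta+\theta_b-2m_b/Q\le\zeta-m_b/Q.$$

Since the boxes are nested, $z_i[s_{b'}]>\zeta$. Inequality (12) for $b'$ now gives $m_{b'}\ge m_b/(SQ)$. By (13), a label can recur at most $SQ^2$ times after its first use. This contradicts the choice of $b_*$ and proves the claim.

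Finally, (12) gives $V_{\theta_{b_*}}(z[T])\le(1+SQ)\theta_{b_*}$. Since $R\le\theta+\Lambda V_\theta$ for every $\theta>0$,

$$R(x[T])\le\big(1+\Lambda(1+SQ)\big)Q^{b_*}\theta_0.\qquad\blacksquare$$

Theorem 1 makes no statistical assumption, and the graphs may depend on the iterates and the errors. For example, $|\epsilon_i[k]|\le\bar\epsilon$ implies $M_T\le2nB\bar\epsilon$. A persistent bias therefore contributes at most a proportional residual, however long the algorithm runs.

The step-size threshold cannot be enlarged by more than a factor of four. Take $f_i(s)=\ell s^2/2$, an interior solution, and a fixed connected undirected graph of maximum degree $\Delta$. The largest eigenvalue of $c\ell L+\mathbf 1\mathbf 1^\top$ is at least $\Lambda$, so the solution is unstable for $\gamma>2/\Lambda$; compare [3, Proposition 1].

### B. Rates for Martingale Errors

Let $(\mathcal F_k)$ be a filtration such that $\epsilon[k]$ is $\mathcal F_{k+1}$-measurable and $\mathbb E[\epsilon[k]\mid\mathcal F_k]=0$. Let $x[0]$ be deterministic. For $\delta>0$, define

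$$r_\delta=\min\{R(x):x\in\Omega,\ \operatorname{dist}(x,X^*)\ge\delta\},$$

$$\phi_\delta=\limsup_{T\to\infty}\frac1T\#\{k<T:\operatorname{dist}(x[k],X^*)\ge\delta\}.$$

We consider only $\delta$ for which the set defining $r_\delta$ is nonempty. Compactness then gives $r_\delta>0$.

**Theorem 2.** *Let the hypotheses of Theorem 1 hold, with errors as above.*

1) *If $\mathbb E[|\epsilon_i[k]|^q\mid\mathcal F_k]\le\sigma^q$ for all $i,k$ and some $q>1$, then for every $T$,*

$$\big(\mathbb E\,R(x[T])^q\big)^{1/q}\le\frac{CD}{1+\gamma T}+C_1\sigma\gamma^{\min\{1/2,\,1-1/q\}}.$$

*Moreover, $\phi_\delta\le C_2\gamma^{q-1}$ almost surely.*

2) *If $\mathbb E[e^{t\epsilon_i[k]}\mid\mathcal F_k]\le e^{t^2\sigma^2/2}$ for all $i,k$ and real $t$, then for every $T$ and $r>0$,*

$$\mathbb P\Big(R(x[T])\ge\frac{CD}{1+\gamma T}+r\Big)\le4e^{-r^2/(C_3\sigma^2\gamma)}.$$

*Moreover, $\phi_\delta\le4e^{-r_\delta^2/(4C_3\sigma^2\gamma)}$ almost surely.*

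*In each case, the bound on $\phi_\delta$ also bounds $\mathbb P(\operatorname{dist}(x[T],X^*)\ge\delta)$ whenever $1+\gamma T\ge2CD/r_\delta$. The constant $C_3$ depends only on $n,c\ell,B$. In addition to these, $C_1$ depends on $q$, and $C_2$ on $q,\sigma,r_\delta$.*

*Proof.* We estimate $M_T$. Write $\mathbb E_j$ for conditional expectation at the start of block $j$, and let $\nu=\min\{q,2\}$.

We use the Burkholder and Rosenthal inequalities [13]. For martingale differences $\xi_k$,

$$\mathbb E\max_h\Big|\sum_{k\le h}\xi_k\Big|^q\le a_q\Big[\sum_k\mathbb E|\xi_k|^q+\mathbb E\Big(\sum_k\mathbb E[\xi_k^2\mid\text{past}]\Big)^{q/2}\Big], \tag{14}$$

where $a_q$ depends only on $q$ and the last term is omitted if $1<q\le2$. In particular, for $N$ differences with $L^q$ norms at most $y$, the maximal partial sum has $L^q$ norm $O(yN^{1/\nu})$.

We first show that

$$\mathbb E_jY_j^q\le y^q\ \text{ for all }j\quad\Longrightarrow\quad\|M_T\|_{L^q}=O(y), \tag{15}$$

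with a constant depending only on $q$. We have $\mathbb E_jY_j\le y$. The variables $Y_j-\mathbb E_jY_j$ are martingale differences in decreasing order of $j$, with $L^q$ norms at most $2y$. Apply (14) starting from $j=2^l$. A sum over $1\le j\le h$ is a difference of two partial sums. So the largest centered average over $2^{l-1}<h\le2^l$ has $L^q$ norm $O(y2^{-l(1-1/\nu)})$. Summing over $l\ge0$ proves (15).

In case 1, the conditional form of (14) allows $y=O(n\gamma\sigma K^{1/\nu})$. With (4), this proves the moment bound. For $q\le2$, Markov's inequality also gives, for fixed $r>0$ and uniformly in $T$,

$$\mathbb P(M_T\ge r)=O(\gamma^{q-1}). \tag{16}$$

For $q>2$, split each error as $\epsilon'+\epsilon''$, where $\epsilon'$ is $\epsilon\,\mathbb I\{|\epsilon|\le1/\gamma\}$ minus its conditional mean. The conditional moments of $\epsilon'$ of orders $2$ and $2q$ are $O(1)$ and $O(\gamma^{-q})$. Those of $\epsilon''$ of orders $2$ and $q$ are $O(\gamma^{q-2})$ and $O(1)$. By (14), the corresponding block quantities satisfy

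$$\mathbb E_j(Y_j')^{2q}=O(\gamma^q+\gamma^{q-1}),\qquad\mathbb E_j(Y_j'')^q=O(\gamma^{q(q-1)/2}+\gamma^{q-1}).$$

Both are $O(\gamma^{q-1})$. Since $M_T\le M_T'+M_T''$, applying (15) with exponents $2q$ and $q$ proves (16) again.

In case 2, the maximal inequality for exponential supermartingales applies. Each agent's summand in $Y_j$ exceeds $r$ with conditional probability at most $2\exp(-r^2/(8\gamma^2K\sigma^2))$. Integrating this tail and using convexity gives

$$\mathbb E_je^{Y_j^2/v}\le2,\qquad v=24n^2\gamma^2K\sigma^2\le30n^2B\sigma^2\gamma.$$

If the average of $Y_1,\dots,Y_h$ is at least $r$, then $\sum_{j\le h}Y_j^2\ge hr^2$. By successive conditioning, this has probability at most $(2e^{-r^2/v})^h$. Summing over $h$ gives

$$\mathbb P(M_T\ge r)\le4e^{-r^2/v}, \tag{17}$$

the bound being trivial when its right side exceeds one. Inequalities (4), (16), and (17) prove all statements about a fixed $T$.

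For $\phi_\delta$, choose an integer $N\ge1$ with $C\operatorname{diam}(\Omega)/(1+\gamma N)\le r_\delta/2$, and apply Theorem 1 from time $k-N$ to time $k$. If $\operatorname{dist}(x[k],X^*)\ge\delta$, then the quantity $M$ formed from those $N$ errors is at least $r_\delta/(2C)$.

Let $\chi_k$ be the indicator of the latter event. It is $\mathcal F_k$-measurable, and (16) or (17) bounds $\mathbb E[\chi_k\mid\mathcal F_{k-N}]$. Along each residue class modulo $N$, the variables $\chi_k-\mathbb E[\chi_k\mid\mathcal F_{k-N}]$ are bounded martingale differences. Their averages tend to zero almost surely, which proves the bounds on $\phi_\delta$. ∎

The residual also controls distance linearly for the dead-band disutilities simulated in [3]. There $R$ is piecewise affine, so $\Omega$ can be triangulated with $R$ affine on each simplex. For some constant $a$, the inequality $\operatorname{dist}(x,X^*)\le aR(x)$ holds at the finitely many vertices, and by convexity of the distance it holds everywhere. With bounded conditional variance, the root-mean-square distance to $X^*$ is therefore $O(1/(1+\gamma T)+\sqrt\gamma)$.

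## IV. TIGHTNESS OF THE BOUNDS

### A. Quadratic Costs

**Proposition 1.** *In the worst case over the stated hypotheses, the transient order in (4), the powers of $\gamma$ in Theorem 2, and the order $1/\gamma$ of its exponential bounds cannot be improved.*

*Proof.* Take two agents joined by an edge, with $c=1$, $g=0$, $\Omega_i=[-1,1]$, and $f_i(s)=\kappa s^2/2$, $0<\kappa\le1$. Then $X^*=\{0\}$, and every $\gamma\le1/4$ is admissible.

Without errors, start from $(1,-1)$ and take $\kappa=1/(4+4\gamma T)$. Then

$$R(x[T])=\kappa(1-2\gamma\kappa)^T\ge\frac{D}{16(1+\gamma T)}.$$

Next start from zero and give both agents the same error $\xi[k]$, independent over time. Their common demand obeys $s[k+1]=P_{[-1,1]}[(1-2\gamma)s[k]+\gamma\xi[k]]$, and $u=-2s$.

If $\xi=\pm1$ with equal probabilities, then $|s|\le1/2$ and $\mathbb E\,u[T]^2\to\gamma/(1-\gamma)$. This gives the order $\sqrt\gamma$. A run of $\lceil1/\gamma\rceil$ positive errors forces $s\ge1/2-e^{-2}>1/4$. By the strong law for finitely dependent sequences, $\phi_{1/2}\ge2^{-\lceil1/\gamma\rceil}$ almost surely.

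Finally, let $\xi=\pm2/\gamma$ with probability $\gamma^q/2$ each, and let it be zero otherwise. Then $\mathbb E|\xi|^q=2^q$. A nonzero error sends $s$ to $\pm1$, so $|s|\ge1/2$ whenever one of the last $\lceil1/(4\gamma)\rceil$ errors was nonzero. This event has probability at least $1-e^{-\gamma^{q-1}/4}\ge\gamma^{q-1}/8$. Hence $\phi_1\ge\gamma^{q-1}/8$ almost surely, and $\mathbb E\,R(x[T])^q\ge\gamma^{q-1}/8$ for large $T$. ∎

### B. Effect of a Load Limit on Disutility

Since the iterates need not be balanced, we measure excess disutility with the imbalance priced at $\lambda^*$:

$$\Gamma(x)=f(x)-f(x^*)+\lambda^*u,\qquad\bar\Gamma=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\,\Gamma(x[k]).$$

Convexity gives $0\le c\Gamma(x)\le(x-x^*)^\top p(x)$. Thus Theorem 2 with $q=2$ yields $\bar\Gamma=O(\sqrt\gamma)$. The next result shows that this exponent is the best possible under Assumption 1, although it improves in the setting of [3]. Constants in this subsection may depend on the problem.

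**Proposition 2.** *Let Assumption 1 hold with a fixed undirected graph, and let the errors satisfy case 1 of Theorem 2 with $q=4$.*

1) *If $X^*$ lies in the interior of $\Omega$, then $\bar\Gamma=O(\gamma)$.*
2) *For every $\beta>2$, there is a three-agent problem with bounded errors, whose solution touches a load limit, such that $\bar\Gamma=\Theta(\gamma^{\beta/(2\beta-2)})$ as $\gamma\to0$.*

*Proof.* Write $v=u\mathbf 1-Lp(x)$ for the drift.

For part 1, let $\Phi(x)=\frac12(x-x^*)^\top L^\dagger(x-x^*)$, where $L^\dagger$ is the pseudoinverse. Then

$$\nabla\Phi(x)^\top v=-(x-x^*)^\top p(x)-\frac un\mathbf 1^\top p(x)\le-c\Gamma(x)+R(x)^2.$$

By convexity of $\Phi$, clipping increases it by at most a constant times $\gamma\|v+\epsilon[k]\|\,\mathbb I\{x[k+1]\in\partial\Omega\}$. The residual is bounded away from zero on $\partial\Omega$, so for large $k$ this event has probability $O(\gamma^2)$ by Theorem 2. The Cauchy–Schwarz inequality and $\mathbb E\,R^2=O(\gamma)$ now give

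$$\mathbb E\,\Phi(x[k+1])\le\mathbb E\,\Phi(x[k])-c\gamma\,\mathbb E\,\Gamma(x[k])+O(\gamma^2)$$

for large $k$. Averaging over $k$ proves part 1.

For part 2, use the path $1$–$2$–$3$ with $c=1$ and $g=0$. Let $\Omega_1=[-1,0]$ and $f_1(s)=s^2/2$. For $i=2,3$, let $\Omega_i=[-1,1]$ and $f_i(s)=|s|^\beta/\beta$. The errors of agent 1 are independent uniform signs, and the other errors vanish. Here $x^*=0$ and $\lambda^*=0$.

The iterates form a Feller chain on a compact set, so $\bar\Gamma$ is the mean of $\Gamma$ under some stationary law. Work with that law. Theorem 2 gives $\mathbb E\,R^4=O(\gamma^2)$. Since $\Gamma\le R^2+R^{\beta/(\beta-1)}$, the upper bound follows.

Clipping at $\pm1$ forces $R\ge1$. It therefore has probability $O(\gamma^2)$, and its size is $O(\gamma)$. Stationarity then gives $\mathbb E\,v_2=O(\gamma^2)$ and $\mathbb E\,v_3=O(\gamma^2)$. Since $v_2-v_3=p_1-3p_2+2p_3$ and $p_1=x_1\le0$,

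$$\mathbb E|x_1|\le3\,\mathbb E|p_2|+2\,\mathbb E|p_3|+O(\gamma^2). \tag{18}$$

Clipping at $0$ only lowers $x_1$, and $x_1[0]\le0$. Over $h$ steps this gives

$$\mathbb E|x_1|\ge\gamma\,\mathbb E\Big(\sum_{k<h}\epsilon_1[k]\Big)^--\gamma h\,\mathbb E|v_1|-O(h\gamma^3).$$

By Khintchine's inequality, the first term is at least $\gamma\sqrt h/4$. Also $\mathbb E|v_1|\le3\,\mathbb E\,R=O(\sqrt\gamma)$. Taking $h=\lceil a/\gamma\rceil$ with a small fixed $a>0$ shows that $\mathbb E|x_1|$ is at least a constant times $\sqrt\gamma$. By (18), so is $\mathbb E|p_i|$ for $i=2$ or $i=3$. Since $|x_i|^\beta=|p_i|^{\beta/(\beta-1)}$, Jensen's inequality gives the lower bound. ∎

The order in part 1 is consistent with the scale $\gamma^{1/\beta}$ found in [7] for unconstrained stochastic gradient descent at a minimum of order $\beta$. In part 2, the limit at agent 1 turns centered noise into a persistent price error, which moves the flat agents farther from the optimum.

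## V. CONCLUSION

Under Assumption 1 and an explicit step-size restriction, DGP-C satisfies an error bound at every iteration and for every error sequence, including over switching networks. For martingale errors with bounded conditional moments or sub-Gaussian tails, the bound gives the limit theorem of [3] a rate of optimal worst-case order in the step size.

The optimality claims concern $\gamma$ and $T$ only. The constant in Theorem 1 is exponential in a polynomial of $n$, $c\ell$, and $B$, so it is too large for numerical tuning, and its best possible growth remains open. Binding load limits and the feedback through the grid dynamics are not covered.
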